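# When can a wide network be learned efficiently from as many samples as it has weights? Four outputs, or four groups of inputs, are enough

Claude

*Autonomous unpublished manuscript*

**Abstract.** A one-hidden-layer network with $K$ neurons and $d$ inputs has about $Kd$ weights. When $K$ is proportional to $d$, efficient learning from $O(Kd)$ noisy samples has been understood only for quadratic activations. For activations such as the ReLU, it is suspected to be computationally hard. We show that it takes polynomial time once the network has four outputs with generic readout weights. The same holds for a single output if the inputs come from a smoothed mixture of four Gaussian groups. For well-conditioned weights and any width from polylogarithmic up to $d$, our algorithm recovers the neurons and the target function to mean squared error $\epsilon$ from $O(Kd/\epsilon)$ samples. A minimax lower bound for the multi-output model matches this rate. The main tool is a bound on the inverse of a sum of random rank-one matrices that stays accurate when the noise far exceeds the spectral gaps.

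## I. Introduction

Polynomial-time recovery guarantees for one-hidden-layer networks typically require $d\cdot\mathrm{poly}(K,\log d)$ samples [1], [2]. This is nearly optimal for constant $K$. At *extensive width*, $K=\Theta(d)$, it exceeds the number of weights by a power of $d$.

The natural sample size at extensive width is $n=\Theta(d^2)$. Cui et al. [3] singled out this regime as an open challenge, and Maillard et al. [4] treated the quadratic activation. For general activations, Barbier et al. [5], [6] predict that the Bayes-optimal learner *specializes*, that is, aligns with individual teacher neurons, once $n/d^2$ is a large enough constant. For several targets, however, the algorithms they test need time exponential in $d$ to do so. They ask whether a polynomial-time learner with $\Theta(d^2)$ samples can improve on learning just the linear and quadratic parts of such a target.

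**Contribution:** *We give a polynomial-time algorithm that provably learns non-quadratic networks of extensive width from a number of noisy random samples proportional to the number of weights.* We know of no earlier algorithm with this guarantee for any constant number of outputs. There are three main findings.

(1) *Four outputs suffice under standard Gaussian inputs.* One output may have arbitrary readout weights bounded away from zero, for instance all ones. The other three need generic readout weights. Then $O(Kd/\epsilon)$ samples give error $\epsilon$.

(2) *Four groups of inputs suffice for a single output.* For a ReLU network, the same rate holds under a known Gaussian mixture with randomly perturbed means, even if group memberships are hidden.

(3) *The rate in (1) is optimal.* Every estimator needs $\Omega(Kd/\epsilon)$ samples, so there is no statistical-to-computational gap beyond a constant factor.

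The question in [5] is posed for one output and one Gaussian. We do not resolve that case. We show that any hardness there disappears under either of the two changes above.

## II. Background and Related Work

**Recovery guarantees for one-hidden-layer networks.** Moment tensors reveal the hidden weights [7], and gradient descent can refine them [1], [2]. Ref. [8] extends this approach to Gaussian mixture inputs. The bounds in these works are superlinear in $K$. The polynomial-time algorithms of [9], [10] exploit multiple outputs, but assume at least $K$ of them. Ref. [11] combines Hessians at many points, obtained by active queries.

**Specialization at large width.** Ref. [12] gives evidence of a computational gap in committee machines. For quadratic activations, learning reduces to matrix estimation and does not require finding the neurons [4]. For general activations, the dynamical analysis in [13] predicts a specialization time that grows as a higher power of the width.

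**Simultaneous diagonalization and random determinants.** Our algorithm belongs to the family of Jennrich's algorithm [14]. We locate joint eigenvalues with Pauli matrices, as in Loring's spectral localizer [15]. The benefit of asymmetric noise for eigenvector estimation was shown at low rank in [16]. Our analysis uses the multi-affinity of determinants in rank-one updates [17], and the fact that a Poisson sample size makes determinants unbiased [18]. Our variance formula is a case of the Poisson Fock space identity [19]. Second moments of characteristic polynomials were used to locate eigenvalues in [20]. We prove what we need of these facts.

**Notations:** $s_i(Z)$ is the $i$-th largest singular value of $Z$, and $\|Z\|=s_1(Z)$. For a random variable, $\|\cdot\|_r$ is the $L^r$ norm. The variable $g$ is standard normal, with density $\gamma$. The Hermite polynomials are $\mathrm{He}_k$, and $h_k=\mathrm{He}_k/\sqrt{k!}$. We write $\mathrm{dist}(u,v)=\min_\pm\|u\pm v\|$. Constants $C,c>0$, and those hidden in $O(\cdot)$, depend only on the parameters $\kappa,B,k_0$ below and may change between lines.

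## III. Problem Formulation and Algorithm

**Data model.** We treat outputs and groups alike as *views* of one hidden layer $W=[w_1,\dots,w_K]\in\mathbb R^{d\times K}$, which has unit columns and $K\le d$. There are views $l=0,\dots,m$, with $m\in\{1,2,3\}$. A sample $(x,y)$ from view $l$ satisfies

$$x\sim\mathcal N(0,I_d),\qquad \mathbb E[y\mid x]=f_l(x):=\frac1{\sqrt K}\sum_{j=1}^K\phi_{jl}(w_j^\top x).$$

The functions $\phi_{jl}$ are unknown and absorb readout weights and biases. Put $\beta^{(k)}_{jl}=\mathbb E[\phi_{jl}(g)\mathrm{He}_k(g)]$ and $\beta_{jl}=\beta^{(2)}_{jl}$.

**Assumption 1.** The learner knows $K$ and constants $\kappa,B\ge1$ and $k_0\ge3$ such that:

1. $\kappa^{-1}\le s_K(W)\le s_1(W)\le\kappa$.
2. Every $\phi_{jl}$ is $B$-Lipschitz, and $\mathbb E[|y-f_l(x)|^r\mid x]\le(Br)^r$ for all $r\ge1$.
3. For every $j$, $|\beta_{j0}|\ge1/B$ and $\max_{3\le k\le k_0}|\beta^{(k)}_{j0}|\ge1/B$.

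Condition 3 concerns view 0 only. For $\mathrm{ReLU}(t+b)$, the coefficients of orders $2,3,4$ are $\gamma(b)$, $-b\gamma(b)$ and $(b^2-1)\gamma(b)$. So ReLU networks qualify, with $k_0=4$, if their biases are bounded and their readouts in view 0 are bounded away from zero. Odd activations without biases do not qualify.

**Learning goal.** We measure recovery and generalization by

$$\mathrm{err}(\hat W,W)=\min_P\frac1K\|\hat W-WP\|_F^2,\qquad \mathcal R_l(\hat f)=\mathbb E_x\big(\hat f(x)-f_l(x)\big)^2,$$

where $P$ ranges over signed permutation matrices.

**Training algorithm.** We center each label by subtracting the label of an independent sample from the same view. From here on, $y$ is the centered label.

Given a sample and an order $k\ge2$, draw $g_1,\dots,g_k\sim\mathcal N(0,I_d)$ independently, with average $\bar g$, and set $u_i=x/\sqrt k+g_i-\bar g$. A covariance computation shows that the $u_i$ are independent standard Gaussian vectors. Their sum is $\sqrt k\,x$. For a unit vector $p$, define the rank-one matrix

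$$\zeta_k(p)=\sqrt K\,k^{k/2}\,y\Big(\prod_{i=3}^kp^\top u_i\Big)u_1u_2^\top .$$

For $k=2$ it does not depend on $p$, and we write $\zeta_2$.

Let $\sigma_1,\sigma_2,\sigma_3$ be the $2\times2$ Pauli matrices, and put $\sigma(z)=\sum_{l=1}^mz^{(l)}\sigma_l$ for $z\in\mathbb R^m$. This matrix is Hermitian with eigenvalues $\pm\|z\|$. Put $\Theta_0(z)=-\sigma(z)$, and $\Theta_l(z)=\sigma_l$ for $l\ge1$. Let

$$\mathcal Z=\tfrac1{16\sqrt n}\mathbb Z^m\cap[-B^2-1,B^2+1]^m,\qquad \eta=C_1\sqrt{Kd/n},$$

with $C_1$ from Lemma 5.

**Algorithm 1.** Each step uses its own samples.

1. **Subspace.** Let $\hat M$ be the average of $n$ copies of $\zeta_2$ from view 0. Let $U\in\mathbb R^{d\times K}$ hold its top $K$ left singular vectors, and put $\hat S=U^\top\hat MU$.

2. **Scan.** Draw $N\sim\mathrm{Poisson}(n)$. If $N>2n$, go to Step 5 with $\hat W=0$. For $t\le N$, choose $(l_t,a_t,b_t)$ uniformly in $\{0,\dots,m\}\times\{1,2\}^2$, and let $\zeta^t$ be a copy of $\zeta_2$ from view $l_t$. For each $z\in\mathcal Z$, form
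$$\hat H(z)=\frac{4(m+1)}n\sum_{t\le N}[\Theta_{l_t}(z)]_{a_tb_t}\;e_{a_t}e_{b_t}^\top\otimes U^\top\zeta^tU .$$
If it is invertible, take a unit eigenvector of $\hat H(z)^{-1}(I_2\otimes\hat S)$ for an eigenvalue of largest modulus. The real and imaginary parts of its two halves are four vectors in $\mathbb R^K$. With $v$ the longest, record the *probe* $p=Uv/\|v\|$.

3. **Test.** Take one batch of $n$ samples from view 0. For each probe $p$ and each $3\le k\le k_0$, let $\hat T$ be the batch average of $\zeta_k(p)$. Its top left singular vector is a *candidate*, with *score* $(s_2(\hat T)+\eta)/s_1(\hat T)$.

4. **Select.** Go through the candidates of score at most $1/(12\kappa^5)$ in order of increasing score. Keep one if its dist to every vector already kept exceeds $1/(2\kappa)$, stopping at $K$ vectors. Pad with zero columns to a $d\times K$ matrix, and clip its singular values at $\kappa$. Set columns of norm below $1/2$ to zero and normalize the others. Call the result $\hat W$.

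5. **Fit.** Let $J=1+\lceil\sqrt{n/K}/\log n\rceil$, and let $\{\psi_a\}$ be an orthonormal basis of
$$\mathcal V=\mathrm{span}\{h_k(\hat w_j^\top x):2\le k\le J,\ \hat w_j\ne0\}.$$
For each view, using averages $\hat{\mathbb E}$ over $n$ samples, return
$$\hat f_l(x')=\bar y+\hat{\mathbb E}[yx]^\top x'+\sum_a\hat{\mathbb E}[\tilde y\,\psi_a(x)]\,\psi_a(x').$$
Here $\bar y$ is the mean uncentered label, and $\tilde y$ is $y$ clipped to $[-C\log n,C\log n]$.

The basis in Step 5 is computed from $\mathbb E[h_k(u^\top x)h_{k'}(v^\top x)]=\mathbf 1_{k=k'}(u^\top v)^k$, valid for unit $u,v$. Since $|\mathcal Z|=O(n^{3/2})$, the algorithm uses $\mathrm{poly}(n,d)$ real arithmetic operations and matrix decompositions.

## IV. Main Theoretical Results

Each neuron has a *signature* $z_j\in\mathbb R^m$ and a *crowding* $\Lambda_j\in[1,\infty]$:

$$z_j=\frac{(\beta_{j1},\dots,\beta_{jm})}{\beta_{j0}},\qquad\Lambda_j=1+\sum_{i\ne j}\frac1{\|z_i-z_j\|^2}.$$

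Throughout, $d\ge2$, $n\ge3$ and $d\log^{k_0}n\le n\le e^d$.

**Theorem 1.** *Under Assumption 1, Algorithm 1 uses $O(n)$ samples, and for every view $l$,*

$$\mathbb E\,\mathrm{err}(\hat W,W)\le C\mathcal E_n,\qquad\mathbb E\,\mathcal R_l(\hat f_l)\le C\Big(\mathcal E_n+\sqrt{K/n}\,\log n\Big),$$

*where*

$$\mathcal E_n=\frac{Kd}n+\frac1K\sum_{j=1}^K\min\Big\{1,\frac{K\Lambda_j}n\Big\}.$$

Any further view satisfying condition 2 can be fitted in Step 5 with the same guarantee.

**Corollary 1 (several outputs).** *Let $\phi_{jl}(t)=A_{lj}\phi(t+b_j)$ with $|A_{lj}|\le B$, and let Assumption 1 hold. Fix $W$, the biases and the readouts $A_{0j}$ arbitrarily. Let the $A_{lj}$ with $l\ge1$ be independent, with densities at most $B$. Then $\mathbb E\mathcal E_n$ obeys Table I.*

**Table I. Upper bounds, up to constants.**

| Outputs | $\mathbb E\mathcal E_n$ | Samples for small constant error at $K=\Theta(d)$ |
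|---|---|---|
| 2 | $Kd/n+\sqrt{K^3/n}$ | $d^3$ |
| 3 | $(Kd+K^2\log n)/n$ | $d^2\log d$ |
| 4 or more | $Kd/n$ | $d^2$ |

**Corollary 2 (one output, four groups).** *Let $x\sim\sum_{l=0}^3\lambda_l\mathcal N(\mu_l,I_d)$, with known mixture parameters and hidden memberships. Let*

$$\mathbb E[y\mid x]=K^{-1/2}\sum_ja_j\,\mathrm{ReLU}(w_j^\top x+b_j),\qquad 1/B\le|a_j|\le B,$$

*for the uncentered label, with $W$ and the noise as in Assumption 1. Let $\bar\mu_0,\dots,\bar\mu_3$ be any vectors with $|w_j^\top\bar\mu_l+b_j|\le B$. Suppose $\mu_0=\bar\mu_0$, and $\mu_l\sim\mathcal N(\bar\mu_l,\omega^2I_d)$ independently for $l\ge1$, where $0<\omega\le1/2$.*

*Then $O(n/\min_l\lambda_l)$ samples give the bounds of Theorem 1, with $\mathcal R_l$ the risk on group $l$ and with $\mathbb E\mathcal E_n\le CKd/n$. Here $k_0=4$, and $C$ also depends on $\omega$.*

Suppose $d$ is large, $K\ge\log^{k_0}d$ and $(\log^2d)/d\le\epsilon\le1$. With four outputs or four groups, $n=O(Kd/\epsilon)$ then makes both expected errors at most $\epsilon$.

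**Theorem 2.** *Fix any $\phi_{jl}$ satisfying Assumption 1, and let the label noise be independent $\mathcal N(0,1)$. Let $d\ge C$. For any estimator given $n$ samples from each view, on shared or independent inputs,*

$$\sup_W\mathbb E\,\mathrm{err}(\hat W,W)\ge c\min\{1,Kd/n\},\qquad\sup_W\mathbb E\,\mathcal R_0(\hat f)\ge c\min\{1,Kd/n\},$$

*where $W$ ranges over matrices satisfying Assumption 1 with $\kappa=2$.*

### A. Theoretical Insights

**(P1). Efficient learning passes the quadratic plateau.** Under Assumption 1, the part of $f_0$ of degree at least three has variance at least $c$. Every quadratic predictor therefore has constant risk. With four generic views, $K=\Theta(d)$ and $n=\alpha d^2$, Algorithm 1 has risk $O(1/\alpha)+o(1)$.

**(P2). The number four comes from geometry.** Neuron $i$ adds order $(K/n)\|z_i-z_j\|^{-2}$ to the error bound for neuron $j$. The function $\|z\|^{-2}$ is locally integrable in $\mathbb R^3$, and its integral diverges logarithmically in $\mathbb R^2$. Three coordinates of a signature require four views.

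**(P3). Heterogeneous inputs help computation.** Groups with different means weight the same neurons differently, so they act like additional outputs. In Corollary 2 the means are far apart, with perturbations of norm about $\omega\sqrt d$. This moves each preactivation by about $\omega$.

### B. Proof Idea and Technical Novelty

#### 1) Proof Idea

The matrices $M_l=\sum_j\beta_{jl}w_jw_j^\top$ can be estimated to operator-norm error $\eta$, which is a small constant. Neighboring signatures are only about $K^{-1/3}$ apart, so perturbation bounds based on spectral gaps give nothing. Four lemmas overcome this.

**Lemma 1** (informal version). *Average a Poisson number of rank-one matrices with mean $H$. The inverse of the average is close to $H^{-1}$ if the noise variance in every direction is small compared with $\|H^{-1}\|_F^{-2}$.*

The proof computes the variances of the determinant and the adjugate, and then applies Cramer's rule.

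**Lemma 2** (informal version). *If $K\Lambda_j/n$ is small, some probe is likely to be correlated with $w_j$ and nearly orthogonal to the other neurons.*

The inverse of $\mathbb E\hat H(z)$ has a singularity at each signature. At distance of order $\Lambda_j^{-1/2}$ from $z_j$, neuron $j$ dominates this inverse, and Lemma 1 still applies.

**Lemma 3** (informal version). *Every candidate with a small score is close to a neuron, and every good probe yields a small score.*

Most probes are useless. The higher Hermite coefficients identify the useful ones.

**Lemma 4** (informal version). *A small recovery error gives a small risk.*

#### 2) Technical Novelty

**First, we split each input into independent Gaussian vectors.** The usual estimator $y(xx^\top-I)$ has full rank. The estimator $2yu_1u_2^\top$ has the same mean, rank one, and a bounded second moment in every direction.

**Second, Lemma 1 needs only these properties.** It allows the label to depend on $u_1$ and $u_2$, and it requires no independence between matrix entries.

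**Third, the Pauli matrices let one inverse see distances in $\mathbb R^3$.** A real pencil places the signatures on a line, and a complex pencil places them in a plane. The third dimension removes the last logarithm.

## V. Conclusions and Future Directions

Well-conditioned networks of extensive width can be learned in polynomial time from $O(Kd/\epsilon)$ samples when four generic views of the hidden layer are available. The case of one output and one Gaussian remains open. So do widths $K>d$, and readout laws such as the Gaussian, under which no output has all its weights bounded away from zero. We also do not know whether gradient descent benefits from additional views in the same way.

## Appendix

### A. Definitions and a Useful Lemma

Let $D_l=\mathrm{diag}(\beta_{1l},\dots,\beta_{Kl})$, so that $M_l=WD_lW^\top$. Gaussian integration by parts gives $|\beta_{jl}^{(k)}|\le B\sqrt{(k-1)!}$. In particular, $z_j\in[-B^2,B^2]^m$. Each $f_l$ is $\kappa B$-Lipschitz, so Gaussian concentration and the noise bound give $\|y\|_r\le Cr$ for all $r\ge1$.

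**Lemma 5.** *Fix a view $l$, a unit vector $p$ and $2\le k\le k_0$.*

*(a) $\mathbb E\zeta_k(p)=\sum_j\beta_{jl}^{(k)}(w_j^\top p)^{k-2}w_jw_j^\top$. In particular, $\mathbb E\zeta_2=M_l$.*

*(b) $\mathbb E|\mathrm{tr}(Q\zeta_2)|^2\le CK\|Q\|_F^2$ for every complex matrix $Q$.*

*(c) For a suitable constant $C_1$, the average of $n$ independent copies of $\zeta_k(p)$ is within $\eta$ of its mean in operator norm, with probability at least $1-3n^{-3}$.*

*Proof.* (a) Fix $j$, and put $\tau_i=w_j^\top u_i$ and $\tau=k^{-1/2}\sum_i\tau_i=w_j^\top x$. The components of the $u_i$ orthogonal to $w_j$ are centered, and independent of each other and of the $\tau_i$. Hence

$$\mathbb E[\phi(\tau)\,u_1\otimes\dots\otimes u_k]=\mathbb E\Big[\phi(\tau)\prod_i\tau_i\Big]w_j^{\otimes k}=k^{-k/2}\,\mathbb E[\phi(g)\mathrm{He}_k(g)]\,w_j^{\otimes k}.$$

For polynomial $\phi$, the last step is integration by parts in each $\tau_i$. It extends to all $\phi\in L^2$ by density. Sum over $j$ and contract with $p$.

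(b) For real $Q$, we have $\mathbb E(u_2^\top Qu_1)^4=3\,\mathbb E\|Qu_1\|^4\le9\|Q\|_F^4$. Cauchy–Schwarz gives the bound $12K\|y\|_4^2\|Q\|_F^2$. Since $\zeta_2$ is real, the real and imaginary parts of a complex $Q$ contribute additively.

(c) Let $Y=y\prod_{i\ge3}p^\top u_i$. Hölder's inequality gives $\|Y\|_r\le Cr^{k/2}$. Hence $\mathbb P(|Y|>L)\le n^{-4}$ for $L=C\log^{k/2}n$.

Replace $Y$ by $Y'=Y\mathbf 1_{|Y|\le L}$. With probability at least $1-n^{-3}$, no sample changes. The mean of $Yu_1u_2^\top$ changes by at most $\|Y-Y'\|_2\le C/n$ in operator norm.

For unit vectors $a,b$, put $X=Y'(a^\top u_1)(b^\top u_2)$. For integers $r\ge2$, Cauchy–Schwarz gives

$$\mathbb E|X|^r\le L^{r-2}\|Y\|_4^2\,\mathbb Eg^{2r}\le4\|Y\|_4^2\,r!\,(2L)^{r-2}.$$

By Bernstein's inequality [21, Thm. 2.10], the sample mean of $X$ deviates by at most $C(\sqrt{d/n}+Ld/n)$, except with probability $2e^{-10d}$. This deviation is at most $C\sqrt{d/n}$ because $n\ge d\log^{k_0}n$. Take a union bound over $a,b$ in a $1/4$-net of size $9^d$, use $n\le e^d$, and multiply by $\sqrt K\,k^{k/2}$. ∎

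### B. Proof of Lemma 1

**Lemma 1** (Inverse of a rank-one average). *Let $\xi$ be a random complex square matrix of rank at most one, with invertible mean $H$. Suppose $\mathbb E|\mathrm{tr}(Q\xi)|^2\le\nu\|Q\|_F^2$ for all complex $Q$. Let $\hat H=n^{-1}\sum_{t\le N}\xi_t$, for independent copies $\xi_t$ and an independent $N\sim\mathrm{Poisson}(n)$. Then*

$$\mathbb E\min\Big\{1,\frac{\|\hat H^{-1}-H^{-1}\|_F^2}{\|H^{-1}\|_F^2}\Big\}\le72q,\qquad q:=\frac{\nu\|H^{-1}\|_F^2}n,$$

*where the minimum is $1$ if $\hat H$ is singular.*

*Proof.* We may assume $q\le1/2$.

*Variance of a minor.* Let $\mathcal M$ be the span of the constant $1$ and all minors of a matrix of variables. This space is finite-dimensional and closed under differentiation. Write $\partial_\xi$ for the derivative in direction $\xi$. Every $F\in\mathcal M$ is affine along rank-one directions, so $F(X+\xi/n)=(1+\partial_\xi/n)F(X)$. By induction,

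$$F(\hat H)=\Big[\prod_{t\le N}(1+\partial_{\xi_t}/n)F\Big](0).$$

A product of $N$ independent, identically distributed, integrable operators with mean $\mathcal T$ has expectation $\mathbb E\mathcal T^N=e^{n(\mathcal T-1)}$. By Taylor's formula, $e^{\partial_H}$ is translation by $H$. Thus $\mathbb EF(\hat H)=F(H)$.

Let $\bar F$ be $F$ with conjugated coefficients. Apply the same argument to $F\otimes\bar F$, with the operators $(1+\partial_\xi/n)\otimes(1+\partial_{\bar\xi}/n)$. Their mean satisfies

$$n(\mathcal T-1)=\partial_H\otimes1+1\otimes\partial_{\bar H}+n^{-1}\,\mathbb E[\partial_\xi\otimes\partial_{\bar\xi}].$$

The three terms commute. Exponentiating gives

$$\mathbb E|F(\hat H)|^2=\sum_{k\ge0}\frac{\mathbb E|\partial_{\xi_1}\cdots\partial_{\xi_k}F(H)|^2}{k!\,n^k}.$$

By hypothesis, the positive semidefinite matrix $\mathbb E[\mathrm{vec}(\xi)\mathrm{vec}(\xi)^*]$ has norm at most $\nu$. Its $k$-th tensor power has norm at most $\nu^k$. Therefore

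$$\mathbb E|F(\hat H)-F(H)|^2\le\sum_{k\ge1}\frac{\nu^k}{k!\,n^k}\|\nabla^kF(H)\|_F^2.\tag{1}$$

*Derivatives of the determinant.* The nonzero entries of $\nabla^k\det(H)$ are, up to sign, minors obtained by deleting $k$ rows and $k$ columns. Each such minor occurs $(k!)^2$ times. By Cauchy–Binet, the squared moduli of these minors sum to $|\det H|^2\mathsf e_k$, where $\mathsf e_k$ is the $k$-th elementary symmetric polynomial in the numbers $s_i(H)^{-2}$. Since $k!\,\mathsf e_k\le\mathsf e_1^k$,

$$\|\nabla^k\det(H)\|_F^2\le k!\,|\det H|^2\,\|H^{-1}\|_F^{2k}.\tag{2}$$

Apply (1) and (2) to $\det$ and to its first partial derivatives, which are the entries of the adjugate. This gives

$$\mathbb E\Big|\frac{\det\hat H}{\det H}-1\Big|^2\le\sum_{k\ge1}q^k,\qquad\frac{\mathbb E\|\mathrm{adj}\,\hat H/\det H-H^{-1}\|_F^2}{\|H^{-1}\|_F^2}\le\sum_{k\ge1}(k+1)q^k.$$

*Cramer's rule.* Let $X^2$ be the sum of these two squared relative errors, so that $\mathbb EX^2\le8q$. If $X\le1/2$, then $\hat H$ is invertible, and $\hat H^{-1}=\mathrm{adj}\,\hat H/\det\hat H$ gives

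$$\|\hat H^{-1}-H^{-1}\|_F\le3X\|H^{-1}\|_F .$$

If $X>1/2$, then $1\le9X^2$. In both cases the minimum in the statement is at most $9X^2$. ∎

### C. Proof of Lemma 2

We analyze Step 2 without the cap on $N$, and account for the cap in Appendix F.

**Lemma 2** (Scan). *Condition on Step 1, and suppose $\|\hat M-M_0\|\le\eta\le c$. For each $j$ with $\Lambda_j\le n$, there is a random variable $\delta_j\ge\eta$ with*

$$\mathbb E\min\{1,\delta_j^2\}\le C(\eta^2+K\Lambda_j/n)$$

*and the following property. If $\delta_j\le c$, some probe $p$ satisfies $|w_j^\top p|\ge1/(4\kappa)$ and $|w_i^\top p|\le4\kappa\delta_j$ for all $i\ne j$.*

*Proof.* *The subspace.* Since $M_0$ has rank $K$,

$$\|(I-UU^\top)M_0\|\le s_{K+1}(\hat M)+\eta\le2\eta,$$

where $s_{K+1}=0$ if $K=d$. Hence $\|(I-UU^\top)W\|\le2\kappa B\eta$. For small $c$, the singular values of $V:=U^\top W$ therefore lie in $[1/(2\kappa),\kappa]$. Put $S=VD_0V^\top$, so that $\|\hat S-S\|\le\eta$.

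*The mean.* The matrix $\hat H(z)$ has the form in Lemma 1. Its summands have rank at most one, and Lemma 5(b) gives $\nu\le CK$. By Lemma 5(a), its mean is

$$H(z)=\sum_{l=0}^m\Theta_l(z)\otimes VD_lV^\top=(I_2\otimes V)\,\Delta\,(I_2\otimes D_0V^\top),$$

where

$$\Delta=\sum_{i=1}^K\sigma(z_i-z)\otimes e_ie_i^\top.$$

The matrix $\Delta$ is Hermitian, has eigenvalues $\pm\|z_i-z\|$, and commutes with $I_2\otimes D_0$. When it is invertible,

$$(I_2\otimes V^\top)\,H(z)^{-1}(I_2\otimes S)\,(I_2\otimes V^{-\top})=\Delta^{-1}.\tag{3}$$

*A good grid point.* Let $r=\Lambda_j^{-1/2}\in[n^{-1/2},1]$. The grid contains a point $z$ with $\rho:=\|z-z_j\|\in[r/8,r/4]$. Fix one. For $i\ne j$ we have $\|z_i-z_j\|\ge r$, so

$$\|z_i-z\|\ge\tfrac34\|z_i-z_j\|\ge3\rho .$$

It follows that $\|H(z)^{-1}\|_F^2\le C\Lambda_j\le C/\rho^2$.

Let $X=\|\hat H(z)^{-1}-H(z)^{-1}\|_F/\|H(z)^{-1}\|_F$, with $X=\infty$ if $\hat H(z)$ is singular. Lemma 1 gives $\mathbb E\min\{1,X^2\}\le CK\Lambda_j/n$. Replacing $H(z)$ and $S$ by their estimates turns the right side of (3) into $\Delta^{-1}+E$, where

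$$\|E\|\le\delta_j/\rho,\qquad\delta_j:=C(X+\eta).$$

*The eigenvector.* Suppose $\delta_j\le1/6$. The Hermitian matrix $\Delta^{-1}$ has eigenvalues $\pm1/\rho$ on $\mathbb C^2\otimes e_j$. Its other eigenvalues have modulus at most $1/(3\rho)$.

For $t\in[0,1]$, the spectrum of $\Delta^{-1}+tE$ lies within $1/(6\rho)$ of that of $\Delta^{-1}$. The disc of this radius around $1/\rho$ is disjoint from the other discs. By continuity in $t$, it contains an eigenvalue of $\Delta^{-1}+E$. So the eigenvalue $\theta$ chosen in Step 2 has $|\theta|\ge5/(6\rho)$.

Let $\chi$ be the image of the chosen unit eigenvector under $I_2\otimes V^\top$. Then $\|\chi\|\le\kappa$ and $(\Delta^{-1}+E)\chi=\theta\chi$. Let $\Pi$ project onto the orthogonal complement of $\mathbb C^2\otimes e_j$. From $(\theta-\Delta^{-1})\Pi\chi=\Pi E\chi$ we get $\|\Pi\chi\|\le2\kappa\delta_j$.

Since $V$ is real, $V^\top v$ is one of the four real pieces of $\chi$. Also $\|v\|\ge1/2$. So the coordinates of $W^\top p=V^\top v/\|v\|$ other than the $j$-th have total norm at most $4\kappa\delta_j$. Finally, $\|W^\top p\|\ge1/(2\kappa)$, which gives $|w_j^\top p|\ge1/(4\kappa)$ when $\delta_j\le c$. ∎

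### D. Proof of Lemma 3

**Lemma 3** (Test and selection). *Suppose every $\hat T$ in Step 3 is within $\eta$ of its mean in operator norm. Then the vectors kept in Step 4 lie within dist $1/(4\kappa)$ of distinct neurons. If a probe satisfies the conclusion of Lemma 2 with $\eta\le\delta_j\le c$, then a kept vector lies within dist $C\delta_j$ of $w_j$.*

*Proof.* Take any candidate $\hat w$. By Lemma 5(a), the mean of its matrix is $T=W\mathrm{diag}(\tau)W^\top$, with $\tau_i=\beta_{i0}^{(k)}(w_i^\top p)^{k-2}$. Let $i^*$ maximize $|\tau_i|$. The second largest $|\tau_i|$ is at most $\kappa^2s_2(T)\le\kappa^2(s_2(\hat T)+\eta)$. Therefore

$$\|\hat T-\tau_{i^*}w_{i^*}w_{i^*}^\top\|\le2\kappa^4\big(s_2(\hat T)+\eta\big).$$

The vector $s_1(\hat T)\hat w$ is the image of a unit vector under $\hat T$. Projecting orthogonally to $w_{i^*}$ gives

$$\mathrm{dist}(\hat w,w_{i^*})\le\sqrt2\,\|(I-w_{i^*}w_{i^*}^\top)\hat w\|\le3\kappa^4\cdot\mathrm{score}.\tag{4}$$

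So every candidate considered in Step 4 is within $1/(4\kappa)$ of a neuron. Distinct neurons are at dist at least $\sqrt2/\kappa$. Two such candidates are thus within $1/(2\kappa)$ of each other exactly when they belong to the same neuron. Step 4 therefore keeps, for each represented neuron, one candidate of smallest score.

Now take a probe as in Lemma 2, and an order $k\ge3$ with $|\beta_{j0}^{(k)}|\ge1/B$. Then $|\tau_j|\ge(4\kappa)^{2-k_0}/B$, while $|\tau_i|\le C\delta_j$ for $i\ne j$. For small $\delta_j$, this gives $i^*=j$ and $\|\hat T-\tau_jw_jw_j^\top\|\le C\delta_j$. Hence the score is at most $C\delta_j$, which passes the threshold. The candidate kept for neuron $j$ has no larger score, and (4) completes the proof. ∎

### E. Proof of Lemma 4

**Lemma 4** (Fit). *Fix $\hat W$ with unit or zero columns and $\|\hat W\|\le2\kappa$. Then*

$$\mathbb E\mathcal R_l(\hat f_l)\le C\Big(\mathrm{err}(\hat W,W)+\sqrt{K/n}\,\log n+d/n\Big).$$

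*Proof.* Signed permutations of the columns do not change $\mathcal V$, so we align $\hat W$ with $W$. Expand $\phi_{jl}=\sum_k\alpha_{jk}h_k$. The Lipschitz condition gives $\sum_kk\alpha_{jk}^2\le B^2$.

We use two facts. The $L^2$ norm of $\sum_j\alpha_{jk}h_k(w_j^\top x)$ equals $\|\sum_j\alpha_{jk}w_j^{\otimes k}\|_F$. Also, for any tensors $T_j$,

$$\Big\|\sum_jw_j\otimes T_j\Big\|_F^2\le\|W\|^2\sum_j\|T_j\|_F^2.\tag{5}$$

For $k\ge2$, write

$$w_j^{\otimes k}-\hat w_j^{\otimes k}=w_j\otimes\big(w_j^{\otimes(k-1)}-\hat w_j^{\otimes(k-1)}\big)+(w_j-\hat w_j)\otimes\hat w_j^{\otimes(k-1)}.$$

The first bracket has squared norm at most $(k-1)\|w_j-\hat w_j\|^2$. For unit $\hat w_j$ this follows from $1-t^{k-1}\le(k-1)(1-t)$ on $[-1,1]$, and for $\hat w_j=0$ it is immediate. Apply (5) to the first term with $W$, and to the last factor of the second term with $\hat W$. This gives

$$\sum_{k\ge2}\frac1K\Big\|\sum_j\alpha_{jk}\big(w_j^{\otimes k}-\hat w_j^{\otimes k}\big)\Big\|_F^2\le\frac CK\|W-\hat W\|_F^2.\tag{6}$$

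By (5), the degrees above $J$ contribute at most $\kappa^2B^2/J$ to $\|f_l\|_2^2$. So the part of $f_l$ of degree at least two has squared distance at most $C(\mathrm{err}(\hat W,W)+1/J)$ from $\mathcal V$.

It remains to bound the estimation error.

- The constant and linear coefficients are unbiased, with total variance at most $Cd/n$.
- Each of the at most $KJ$ coefficients in $\mathcal V$ has variance at most $C\log^2n/n$.
- By Bessel's inequality, their total squared bias is at most $\mathbb E(y-\tilde y)^2\le C/n$.

Since $K\log^2n\le n$, the choice of $J$ makes $1/J+KJ\log^2n/n\le C\sqrt{K/n}\log n$. ∎

### F. Proof of Theorem 1 and Corollaries 1 and 2

**Proof of Theorem 1.** If $\eta>c$, the recovery bound is trivial, so assume $\eta\le c$. The $O(n^{3/2})$ probes are independent of the batch in Step 3. By Lemma 5(c) and a union bound, the concentration hypotheses of Lemmas 2 and 3 fail with probability at most $C/n$. Also $\mathbb P(N>2n)\le e^{-n/3}$. Since err is bounded, these events contribute at most $C/n$.

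Otherwise, match each kept vector to its neuron, and the zero columns to the remaining neurons. By Lemmas 2 and 3, column $j$ has squared error at most $C\min\{1,\delta_j^2\}$ if $\Lambda_j\le n$. If $\Lambda_j>n$, its squared error is at most $1=\min\{1,K\Lambda_j/n\}$. Taking expectations bounds the error of the padded matrix by $C\mathcal E_n$.

Clipping singular values is the Frobenius projection onto the convex set $\{Z:\|Z\|\le\kappa\}$. This set contains every $WP$, so the error does not increase. The final rescaling at most doubles the distance of each column to its target, and gives $\|\hat W\|\le2\kappa$. This proves the recovery bound. Lemma 4 then gives the risk bound. ∎

**Proof of Corollary 1.** The signatures $z_j=(A_{1j},\dots,A_{mj})/A_{0j}$ are independent, with densities at most $B^{2m}$. Hence $\mathbb P(\|z_i-z_j\|\le r)\le Cr^m$. With $t=K/n\le1$,

$$\mathbb E\min\{1,t\Lambda_j\}\le t+\sum_{i\ne j}\mathbb E\min\Big\{1,\frac t{\|z_i-z_j\|^2}\Big\}\le t+K\int_0^1\min\{1,C(t/u)^{m/2}\}\,du.$$

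The integral is at most $C\sqrt t$, $Ct\log(e/t)$ and $Ct$ for $m=1,2,3$, respectively. ∎

**Proof of Corollary 2.** Assign each sample a group $l$ drawn from the posterior given $x$. Conditionally on $l$, the vector $x-\mu_l$ is exactly standard Gaussian. So $(x-\mu_l,y)$ is a sample from a view with

$$\phi_{jl}(t)=a_j\,\mathrm{ReLU}(t+t_{jl}),\qquad t_{jl}=w_j^\top\mu_l+b_j .$$

With $Cn/\min_l\lambda_l$ samples, every view receives enough, except with probability $Ce^{-cn}$. On that event, return $\hat W=0$ and, for each group, the constant equal to the mean observed label. Both errors then have expectation at most $\mathrm{poly}(d)$, because the target is $\kappa B$-Lipschitz and $|\mathbb Ef_l|\le C\sqrt K\max_j(1+|t_{jl}|)$. The event therefore contributes at most $C/n$.

Assumption 1 holds with $k_0=4$ and a larger $B$. The $l$-th coordinate of $z_j$ is $\gamma(t_{jl})/\gamma(t_{j0})$.

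Fix $i\ne j$ and $l\ge1$. The pair $(t_{il},t_{jl})$ is Gaussian with bounded mean, and its covariance has eigenvalues in $[\omega^2/\kappa^2,1/2]$. Its density is therefore at most $C\gamma(t)\gamma(t')$. Up to a constant factor in probabilities, we may replace the pair by independent standard normals $g,g'$.

Let $0<r\le1$. The event $\min(|g|,|g'|)<r$ has probability at most $2r$. The variable $\gamma(g)$ has density $2/t$ at the point $\gamma(t)$, for $t>0$. Restricted to $|g|\ge r$, this density has squared $L^2$ norm

$$\int_r^\infty\frac{4\gamma(t)}t\,dt\le C\log(e/r).$$

The numbers $\gamma(t_{i0})$ and $\gamma(t_{j0})$ lie in $[c,C]$. By Cauchy–Schwarz, the density of $\gamma(g)/\gamma(t_{i0})-\gamma(g')/\gamma(t_{j0})$, restricted to $|g|,|g'|\ge r$, is at most $C\log(e/r)$. So each coordinate of $z_i-z_j$ lies in $[-r,r]$ with probability at most $Cr\log(e/r)$.

The three coordinates are independent. Hence

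$$\mathbb E\|z_i-z_j\|^{-2}=\int_0^\infty\frac{2\,\mathbb P(\|z_i-z_j\|\le r)}{r^3}\,dr\le1+C\int_0^1\log^3(e/r)\,dr\le C.$$

Thus $\mathbb E\Lambda_j\le CK$, and $\mathbb E\mathcal E_n\le CKd/n$. ∎

### G. Proof of Theorem 2

*A packing.* Consider $d\times K$ matrices $G$ with $G_{ij}=\pm d^{-1/2}$ for $i>j$ and zeros elsewhere. They have $N_0\ge Kd/4$ free signs. By the norm bound for matrices with independent sub-Gaussian entries [22, Thm. 4.4.5], at least half of them satisfy $\|G\|\le C_0$, for an absolute constant $C_0$.

By Hoeffding's inequality, a Hamming ball of radius $N_0/4$ contains at most an $e^{-N_0/8}$ fraction of all sign patterns. Greedy selection gives a family of at least $e^{N_0/8}/2$ matrices with $\|G\|\le C_0$ and, pairwise, $\|G-G'\|_F^2\ge K/4$.

Let $E$ consist of the first $K$ columns of $I_d$. Put $W_G=(E+\delta G)\Omega$, where the diagonal matrix $\Omega$ normalizes the columns. It does not depend on $G$. For $\delta\le c$, the singular values of $W_G$ lie in $[1/2,2]$, and column $j$ is within $\delta$ of $e_j$.

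*Separation.* The identity is the optimal matching between two members of the family, so $\mathrm{err}(W_G,W_{G'})\ge\delta^2/8$.

Put $Z=G-G'$ and $\tilde D=\Omega D_0\Omega$. Then

$$M_0-M_0'=\delta\big(Z\tilde DE^\top+E\tilde DZ^\top\big)+\delta^2\big(Z\tilde DG^\top+G'\tilde DZ^\top\big).$$

The two matrices in the first bracket are strictly lower and strictly upper triangular. So the first term has Frobenius norm at least $c\delta\|Z\|_F$. The second has norm at most $C\delta^2\|Z\|_F$. For small $\delta$, comparing the parts of degree two gives

$$\|f_0-f_0'\|_2^2\ge\frac{\|M_0-M_0'\|_F^2}{2K}\ge c\delta^2.$$

*Information.* In every view, the constant parts of $f_l$ and $f_l'$ agree. The linear parts differ by at most $B\|W_G-W_{G'}\|\le C\delta$ in $L^2$. By (6), so do the remaining parts. The Kullback–Leibler divergence between the two data sets is therefore

$$\frac n2\sum_l\|f_l-f_l'\|_2^2\le Cn\delta^2.$$

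Choose $\delta^2=c\min\{1,Kd/n\}$, so that this is at most a quarter of the logarithm of the family's size. Both $\sqrt{\mathrm{err}}$ and the $L^2$ distance satisfy the triangle inequality. For $d\ge C$, Fano's inequality gives both lower bounds. ∎
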